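\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\dd}{\mathrm d}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{\bf Censored Graphical Horseshoe: minimax posterior contraction and the sharp cost of censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Banerjee recently studied the graphical Horseshoe for censored or missing Gaussian data. They bounded a R\'enyi risk of the tempered posterior, using a curvature assumption and a constant that depends on the censoring level in an unspecified way. We remove the assumption, pass to the Frobenius loss, and find the sharp dependence on censoring. Suppose that an entry is recorded with probability $\rho$ and exceeds its detection limit with worst-case probability $q$. For $n$ observations of $p$ variables and a graph with $s$ edges, the ordinary posterior with a truncated global scale has squared Frobenius risk of order at most
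\[
\frac{p}{n\rho q\log^2(1/q)}+\frac{s\log(np)}{n\rho^2q^2\log^2(1/q)} .
\]
The second term alone bounds the off-diagonal risk. No relation between $n,p,s,\rho,q$ is required, and a matching minimax lower bound holds in the usual high-dimensional regimes. We also obtain a Frobenius rate for the tempered posterior with the untruncated half-Cauchy global scale. The proofs rest on a sharp, dimension-free lower bound for the R\'enyi divergence between two censored Gaussian laws.
\end{abstract}

\section{Introduction}

The zeros of the precision matrix $\Omega$ of a Gaussian vector describe its conditional independence graph. When the dimension $p$ is large relative to the sample size $n$, estimation of $\Omega$ relies on the number $s$ of edges being small.

For complete data, Banerjee and Ghosal \cite{BG} obtained the posterior contraction rate $(p+s)\log p/n$ in squared Frobenius norm. Sagar et al.\ \cite{SBDB} proved the same rate for the graphical Horseshoe of \cite{LCB}, with a polynomially small global scale and $(p+s)\log p=o(n)$. Mai \cite{Mai} considered $p>n$ by means of the tempered posteriors of \cite{AR,BPY}.

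Many data sets have entries that are absent or lie below a detection limit. Penalized likelihood methods for such data were proposed in \cite{AAV,SB}. Entrywise bounds for pairwise estimators are known for binary \cite{FLNZ} and censored \cite{GGK} observations with fixed or bounded thresholds. Bhattacharyya et al.\ \cite{BDGW} learn an unstructured Gaussian from about $p^2$ self-censored samples when each pair of coordinates is seen with constant probability. For entries recorded with probability $\rho$, the price $\rho^{-2}$ in covariance estimation was found by Lounici \cite{Lou}. Posterior contraction for density estimation with missing data is studied in \cite{CN}.

The closest work is that of Mai and Banerjee \cite{MB}, who introduced the censored graphical Horseshoe. Their main theorem states that, for a tempering parameter $\alpha<1$, the posterior R\'enyi risk is at most $K\frac{1+\alpha}{1-\alpha}s\log p/n$. It assumes a bound on the Hessian of the censored log-likelihood, and $K$ is an unspecified function of the thresholds. The argument controls the law of the observed data and does not show that $\Omega$ itself is recovered. It also leaves out the cost of the diagonal of $\Omega$, which we show to be unavoidable.

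In this paper we determine, up to constants, how much information about $\Omega$ survives censoring. The resulting inequality holds in every dimension and for matrices that are arbitrarily far apart in Frobenius norm, as is needed when $p>n$. From it we derive Frobenius contraction for the posterior of \cite{MB} with no curvature assumption. After truncating the global scale we also cover the ordinary posterior and obtain the minimax rate, including when almost all entries are censored. To our knowledge, this rate was not known for any estimator.

Section~\ref{sec:model} describes the model and the prior, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Graphical Horseshoe with censored and missing data}\label{sec:model}

\subsection{Model specification}

Let $Z_1,\dots,Z_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, with $p\ge2$, $\Sigma=(\sigma_{jk})$ and $\Omega=\Sigma^{-1}=(\omega_{jk})$. Fix thresholds $c_j\in[-\infty,\infty)$. Each entry is recorded with probability $\rho\in(0,1]$, independently of everything else, and we observe
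\[
\widetilde Y_{ij}=\begin{cases}\max(Z_{ij},c_j),&\text{if entry }(i,j)\text{ is recorded},\\ *,&\text{otherwise.}\end{cases}
\]
Taking $\rho=1$ gives the censored model of \cite{MB}. Taking all $c_j=-\infty$ gives data missing completely at random. Right censoring is covered by a change of sign. We write $P_\Omega$ for the law of one observed row and $L(\Omega)$ for the observed-data likelihood.

\subsection{Prior specification}

Fix $0<m<M<\infty$ and put $\cS=\{\Omega:mI\preceq\Omega\preceq MI\}$. Let $\pi_0$ be the law on symmetric matrices under which the diagonal entries are independent and uniform on $[m,M]$ and, independently, for $j<k$,
\[
\omega_{jk}\mid\lambda_{jk},\tau\sim\mathcal N(0,\lambda_{jk}^2\tau^2),\qquad \lambda_{jk}\sim\mathcal C^+(0,1).
\]
We consider two laws for the global scale:
\[
\text{(H1)}\quad\tau\sim\mathcal C^+(0,1);\qquad\quad
\text{(H2)}\quad\tau\sim\mathcal C^+(0,1)\text{ conditioned on }\tau\le(np)^{-40}.
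\]
Choice (H1) is that of \cite{LCB,MB}. Choice (H2) is a small global scale in the spirit of \cite{SBDB}, and its exponent has not been optimized. Neither uses $s$, $\rho$ or the thresholds. The prior is $\pi_0$ conditioned on $\cS$. For $\alpha\in(0,1]$ the tempered posterior is
\[
\pi_{n,\alpha}(\dd\Omega)\propto L(\Omega)^\alpha\,\one_{\cS}(\Omega)\,\pi_0(\dd\Omega),
\]
and $\alpha=1$ gives the ordinary posterior.

\section{Theoretical results}\label{sec:theory}

We keep the first two assumptions of \cite{MB}, without their restriction $s<n$, and drop the third.

\begin{assume}[Bounded spectrum]\label{as:spec}
The true precision matrix $\Omega_0$ belongs to $\cS$.
\end{assume}

\begin{assume}[Sparsity]\label{as:sparse}
At most $s\ge1$ entries of $\Omega_0$ above the diagonal are nonzero.
\end{assume}

Let $\cS(s)$ be the class of such matrices. Let $t\ge1$ satisfy $\sqrt M c_j\le t$ for all $j$, and define
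\[
q=1-\Phi(t),\qquad \kappa_1=\rho\,q\,t^4,\qquad \kappa_2=\rho^2q^2t^4 .
\]
If $c_j=t/\sqrt M$, then $q$ is the smallest value of $\Pp(Z_{ij}>c_j)$ over $\cS$. Note that $t^4\asymp\log^2(1/q)$. Both $\rho$ and $t$ may depend on $n$ and $p$. Throughout, $K$ is a constant depending only on $(m,M)$, and $K_\alpha$ may also depend on $\alpha$.

We write $\cD_\alpha(P,Q)=(\alpha-1)^{-1}\log\int(\dd P)^\alpha(\dd Q)^{1-\alpha}$ for the R\'enyi divergence and $\cK$ for the Kullback--Leibler divergence. For $\alpha\in(0,1)$ they satisfy $\alpha\cD_{1/2}\le\cD_\alpha\le\cK$ and the data-processing inequality \cite{vEH}. Put $\|A\|_\off^2=\sum_{j\ne k}A_{jk}^2$.

\begin{theorem}[Information in censored and missing data]\label{thm:info}
For every dimension and all $\Omega,\Omega'\in\cS$,
\[
\cD_{1/2}(P_\Omega,P_{\Omega'})\ge\frac1K\Big\{\kappa_1\sum_j(\sigma_{jj}-\sigma'_{jj})^2+\kappa_2\|\Omega-\Omega'\|_F^2\Big\}.
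\]
In the other direction, $\cK(P_\Omega,P_{\Omega'})\le\|\Omega-\Omega'\|_F^2/(4m^2)$.
\end{theorem}

\begin{theorem}[Posterior contraction, half-Cauchy global scale]\label{thm:H1}
Under (H1) and Assumptions~\ref{as:spec} and \ref{as:sparse}, for any $\alpha\in(0,1)$,
\[
\E\int\|\Omega-\Omega_0\|_F^2\,\pi_{n,\alpha}(\dd\Omega)\le K_\alpha\,\frac{p\log\{1/(\rho q)\}+s\log(np)}{n\kappa_2}.
\]
\end{theorem}

\begin{theorem}[Posterior contraction, truncated global scale]\label{thm:H2}
Under (H2) and Assumptions~\ref{as:spec} and \ref{as:sparse}, for any $\alpha\in(0,1]$,
\begin{align*}
\E\int\|\Omega-\Omega_0\|_\off^2\,\pi_{n,\alpha}(\dd\Omega)&\le K_\alpha\,\frac{s\log(np)}{n\kappa_2},\\
\E\int\|\Omega-\Omega_0\|_F^2\,\pi_{n,\alpha}(\dd\Omega)&\le K_\alpha\Big\{\frac p{n\kappa_1}+\frac{s\log(np)}{n\kappa_2}\Big\}.
\end{align*}
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:low}
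Let $c_j=t/\sqrt M$ for all $j$. If $s\le p^2/K$ and $n\rho^2q^2\ge(1+s/p)\log p$, then
\begin{align*}
\inf_{\widehat\Omega}\sup_{\Omega_0\in\cS(s)}\E\|\widehat\Omega-\Omega_0\|_\off^2&\ge\frac1K\,\frac{s\log(p^2/s)}{n\kappa_2},\\
\inf_{\widehat\Omega}\sup_{\Omega_0\in\cS(s)}\E\|\widehat\Omega-\Omega_0\|_F^2&\ge\frac1K\Big\{\frac p{n\kappa_1}+\frac{s\log(p^2/s)}{n\kappa_2}\Big\}.
\end{align*}
The statement with $t=1$ also holds for arbitrary thresholds.
\end{theorem}

\paragraph{Discussion of the results.}
By Jensen's inequality, the upper bounds hold for the posterior mean. By the last part of Theorem~\ref{thm:info}, the Frobenius bounds also control the R\'enyi risk used in \cite{MB}, for either the observed or the complete-data law.

Suppose that the conditions of Theorem~\ref{thm:low} hold and that $\log(np)=O(\log(p^2/s))$. The latter is true in the regime $s<n<p$ of \cite{MB}, and more generally if $n\le p^A$ and $s\le p^{2-a}$ for fixed $A,a>0$. Then both bounds of Theorem~\ref{thm:H2} are minimax optimal, jointly in $n,p,s,\rho$ and $q$. Theorem~\ref{thm:H1} is optimal if, in addition, $s\ge p$ or $\rho q$ is bounded away from zero.

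The effective sample size for an edge is therefore $n\rho^2q^2\log^2(1/q)$. In the least favourable case, only about $n\rho^2q^2$ rows show both of its endpoints uncensored. The gain of $\log^2(1/q)$ arises because the frequency of joint exceedances is very sensitive to the correlation.

Finally, the rate stated in \cite{MB} needs a correction when the diagonal is unknown. For fixed $\rho$ and thresholds, Theorems~\ref{thm:info} and \ref{thm:low} show that any data-dependent distribution on $\cS$ has worst-case R\'enyi risk at least of order $p/n$, even for $s=1$. A bound of order $s\log p/n$ is thus impossible when $s\log p=o(p)$. Theorem~\ref{thm:H2} shows that, for $p>n$, this rate is the right one for the off-diagonal entries. These can be estimated consistently even when $p\gg n$.

\section{Discussion and conclusion}\label{sec:conc}

The graphical Horseshoe posterior recovers a sparse precision matrix from censored and missing data at the minimax rate, without knowledge of the sparsity. Theorem~\ref{thm:info} involves neither sparsity nor the prior, so it can be used for other likelihood-based procedures.

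Some questions remain. We have not shown that Theorem~\ref{thm:H2} holds under (H1). We have not tracked the dependence of $K$ on the spectral band, and we have treated only independent missingness. Our results concern the exact posterior, and make no claim about the nodewise Gibbs sampler of \cite{MB}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Main proofs}

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $(m,M)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and set
\[
b=M/m,\quad \bar m=(m+M)/2,\quad N=np,\quad \eta=N^{-3},\quad \psi(u)=\cosh u-1 .
\]
A centred Bernoulli$(r)$ variable $x$ satisfies
\begin{equation}\label{eq:bern}
\log\E e^{ux}\le\min\{2r\psi(u),\ u^2/8,\ |u|\}.
\end{equation}
Since $\kappa_2\le\kappa_1\lesssim1$, Theorems~\ref{thm:H1} and \ref{thm:H2} are trivial for bounded $N$. In their proofs we take $N$ larger than a suitable constant, and write $R(\Omega)=L(\Omega)/L(\Omega_0)$.

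\begin{proof}[\textbf{Proof of Theorem~\ref{thm:info}}]
For complete data, $\cK$ is a Bregman divergence of $-\frac12\log\det$, whose Hessian on $\cS$ is at most $1/(2m^2)$. Data processing gives the upper bound.

For the lower bound, rescale so that $M=1$. Then $I\preceq\Sigma,\Sigma'\preceq bI$, where primes refer to $\Omega'$. Put $\Delta=\Sigma'-\Sigma$ and $D=\cD_{1/2}(P_\Omega,P_{\Omega'})$. We have $\|\Omega-\Omega'\|_F\le\|\Delta\|_F$, and the rows of $\Sigma,\Sigma',\Delta$ have norm at most $b$. Raising a threshold can only decrease $D$. We may therefore assume that all $c_j=t$ and that $t$ exceeds a large constant depending on $b$. Until Step 6 we take $\rho=1$, so that $\kappa_2\asymp t^2e^{-t^2}$. The letter $Z$ now denotes a single latent row.

For a set $J$ of coordinates, let $h_J^2=\int(\sqrt{\dd P_J}-\sqrt{\dd P'_J})^2$, where $P_J,P'_J$ are the observed marginals. Since $h_J^2\le\cD_{1/2}(P_J,P'_J)$, Lemma~\ref{lem:cond} gives
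\begin{equation}\label{eq:super}
\sum_Jh_J^2\le bD\qquad\text{for any family of disjoint sets }J.
\end{equation}
For $|J|\le2$, the density $\phi_J$ of $Z_J$ varies by at most a constant factor on the box $(t,t+1/t]^J$, where nothing is censored. For $j\ne k$ put $\beta_{jk}=\sigma_{jj}+\sigma_{kk}+2\sigma_{jk}-2\ge0$. From $\Sigma_{JJ}^{-1}\preceq I-(\Sigma_{JJ}-I)/b$ we get
\begin{equation}\label{eq:corner}
\phi_{jk}(t,t)\gtrsim\exp\{-t^2+t^2\beta_{jk}/(2b)\}.
\end{equation}

\step{Step 1: Variances.}
Let $q_j=\Pp(Z_j>t)\ge q$. On the box, $\phi_j\asymp tq_j$ and $|\log(\phi'_j/\phi_j)|\gtrsim t^2|\Delta_{jj}|$. The elementary inequality
\begin{equation}\label{eq:hel}
(\sqrt x-\sqrt y)^2\ge\tfrac14\min(x,y)\log^2(x/y)
\end{equation}
and \eqref{eq:super} yield
\begin{equation}\label{eq:diag}
t^4\sum_j\min(q_j,q'_j)\Delta_{jj}^2\lesssim D .
\end{equation}
This proves the claim about the variances. It also shows that at most $KD/q$ indices have $|\Delta_{jj}|>t^{-2}$. Their rows and columns contribute $O(qt^4D)=O(D)$ to $\kappa_2\|\Delta\|_F^2$. We discard these coordinates and assume from now on that
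\begin{equation}\label{eq:reg}
|\Delta_{jj}|\le t^{-2},\quad\text{and hence }q_j\asymp q'_j,\quad\text{for all }j.
\end{equation}

\step{Step 2: Strongly correlated pairs.}
We claim that $h_{jk}^2\gtrsim\kappa_2\Delta_{jk}^2$ for every pair $J=\{j,k\}$. If $|\Delta_{jj}|+|\Delta_{kk}|>|\Delta_{jk}|/10$, this follows from $h_{jk}\ge\max(h_j,h_k)$ and Step 1. Otherwise
\[
\Lambda(z):=\log\frac{\phi'_J(z)}{\phi_J(z)}=\tfrac12z^\top\Sigma_{JJ}^{-1}\Delta_{JJ}(\Sigma'_{JJ})^{-1}z+O(|\Delta_{jk}|),
\]
where the last term does not depend on $z$.

Suppose first that $\beta_{jk},\beta'_{jk}\le1/100$. Since $|\Sigma_{JJ}^{-1}\one-\one|^2\le\beta_{jk}$, the entries of $u=\Sigma_{JJ}^{-1}\one$ and of its analogue $u'$ lie in $[0.9,1.1]$. Hence $|u^\top\Delta_{JJ}u'|\ge|\Delta_{jk}|$, and $|\Lambda|\gtrsim t^2|\Delta_{jk}|$ on the box. Now \eqref{eq:corner} and \eqref{eq:hel} give the claim.

If instead $\max(\beta_{jk},\beta'_{jk})>1/100$, then $\max(\phi_J,\phi'_J)\gtrsim e^{-t^2+t^2/(200b)}$ on the box. There $|\Lambda|\lesssim t^2$, so
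\[
(\sqrt{\phi_J}-\sqrt{\phi'_J})^2=\max(\phi_J,\phi'_J)(1-e^{-|\Lambda|/2})^2\gtrsim\max(\phi_J,\phi'_J)\,t^{-4}\Lambda^2 .
\]
The Hessian of $\Lambda$ has norm $\gtrsim|\Delta_{jk}|$. Rescale the box to the unit square and use the equivalence of norms on quadratic polynomials. This shows that the average of $\Lambda^2$ over the box is $\gtrsim t^{-4}\Delta_{jk}^2$. Thus $h_{jk}^2\gtrsim t^{-10}e^{-t^2+t^2/(200b)}\Delta_{jk}^2$, which proves the claim.

Put $\delta=1/(800b)$. Call a pair $j\ne k$ \emph{strong} if $\max(|\sigma_{jk}|,|\sigma'_{jk}|)>\delta$, and \emph{weak} otherwise. The strong pairs form a graph of degree at most $2b^2/\delta^2$, which is a union of $O(1)$ matchings. By \eqref{eq:super},
\begin{equation}\label{eq:strong}
\kappa_2\sum_{\rm strong}\Delta_{jk}^2\lesssim D .
\end{equation}

\step{Step 3: A statistic for the weak pairs.}
Let $\gamma=1/(4000b)$. Set $\theta_j=1$ if $\sigma_{jj}\le1+1/200$, and $\theta_j=e^{-\gamma t^2}$ otherwise. With independent uniform variables $U_j$, define
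\[
X_j=\one\{Z_j>t,\ U_j\le\theta_j\},\qquad v_j=\E X_j=\theta_jq_j\le e^{-t^2/(2b)} .
\]
The vector $X$ is a randomized function of the observed row. Write $\Sigma+\Sigma'-2I=(\langle y_j,y_k\rangle)_{j,k}$ and put $w_{jk}=\exp(-\gamma t^2|y_j+y_k|^2)$. For a small $\epsilon\in(0,1)$, to be chosen, let
\[
A_{jk}=\epsilon t^2w_{jk}\Delta_{jk}\ \text{ for weak pairs},\qquad A_{jk}=0\ \text{ otherwise}.
\]
No implicit constant below depends on $\epsilon$.

For $j\ne k$ we have $|y_j+y_k|^2=\beta_{jk}+\beta'_{jk}$ and $2\Delta_{jk}=\beta'_{jk}-\beta_{jk}-\Delta_{jj}-\Delta_{kk}$. With \eqref{eq:reg}, this gives the first two bounds in
\begin{equation}\label{eq:A}
w_{jk}(1+t^2|\Delta_{jk}|)\lesssim1,\qquad |A_{jk}|\lesssim\epsilon,\qquad\|A\|\lesssim\epsilon t^2 .
\end{equation}
For the third, $w_{jk}=\E[e^{i\langle g,y_j\rangle}e^{i\langle g,y_k\rangle}]$ with $g\sim\mathcal N(0,2\gamma t^2I)$. So $(w_{jk}\Delta_{jk})$ is an average of matrices $Q\Delta Q$ with $Q$ unitary, and has norm at most $b$. Deleting the diagonal and the strong pairs changes $O(1)$ entries in each row, and hence changes the norm by $O(1)$.

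For a weak pair and $|r|\le\delta$, let $f_{jk}(r)$ be $\theta_j\theta_k$ times the density at $(t,t)$ of the centred normal law with variances $\sigma_{jj},\sigma_{kk}$ and covariance $r$. Its logarithm is $6t^2$-Lipschitz in $r$ and in each variance. By \eqref{eq:reg}, using the primed variances changes it by at most a constant factor. Put
\[
\bar f_{jk}=\max\{f_{jk}(\sigma_{jk}),f_{jk}(\sigma'_{jk})\},\qquad f^*_{jk}=\max_{|r|\le\delta}f_{jk}(r),\qquad
\cV=t^2\sum_{\rm weak}w_{jk}^2\bar f_{jk}\Delta_{jk}^2 .
\]
Then $t^{-2}\sum_{\rm weak}A_{jk}^2\bar f_{jk}=\epsilon^2\cV$. Since $f_{jk}(0)\asymp t^2v_jv_k$,
\begin{equation}\label{eq:star}
\bar f_{jk}\le(f^*_{jk})^2/\bar f_{jk}\lesssim t^2v_jv_ke^{18\delta t^2}\lesssim t^{-2}\min(v_j,v_k).
\end{equation}
A weak pair with $\theta_j\theta_k<1$ has $\beta_{jk}\ge1/200-2\delta\ge1/400$. Therefore every weak pair satisfies $w_{jk}^2\theta_j\theta_k\ge\exp\{-802\gamma t^2(\beta_{jk}+\beta'_{jk})\}$. Also, \eqref{eq:corner} gives
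$\bar f_{jk}\gtrsim\theta_j\theta_k\exp\{-t^2+t^2(\beta_{jk}+\beta'_{jk})/(4b)\}$. As $802\gamma\le1/(4b)$, we obtain
\begin{equation}\label{eq:V}
\cV\gtrsim\kappa_2\sum_{\rm weak}\Delta_{jk}^2 .
\end{equation}

It remains to show that $\cV\lesssim D$. Let $T=\frac12(X-v)^\top A(X-v)$, and define $T'$ in the same way with $v'=\E'X$ in place of $v$. By Cauchy--Schwarz,
\begin{equation}\label{eq:test}
D\ge-\log\E e^{T}-\log\E'e^{-T}.
\end{equation}
We have $T=T'+\langle A(v'-v),X-v'\rangle+\frac12(v'-v)^\top A(v'-v)$, and
\[
|v'-v|^2\le4e^{-t^2/(2b)}\sum_jh_j^2\lesssim t^{-4}D .
\]
So the constant term is $O(D)$. By \eqref{eq:holder} and \eqref{eq:bern}, the linear term satisfies
$\log\E'e^{-2\langle A(v'-v),X-v'\rangle}\lesssim|A(v'-v)|^2\lesssim D$. Another use of Cauchy--Schwarz in \eqref{eq:test} gives
\begin{equation}\label{eq:master}
KD\ge\E'T'-\E T-\log\E e^{T-\E T}-\log\E'e^{-2(T'-\E'T')} .
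\end{equation}

\step{Step 4: The difference of the means.}
Plackett's identity \cite{Pla} states that $\Cov(X_j,X_k)=\int_0^{\sigma_{jk}}f_{jk}(r)\,\dd r$. Applying it under both laws,
\[
\E'T'-\E T=\sum_{\rm weak}A_{jk}\Big\{\int_{\sigma_{jk}}^{\sigma'_{jk}}f_{jk}(r)\,\dd r+e_{jk}\Big\},\qquad
|e_{jk}|\lesssim|\sigma'_{jk}|\,t^2(|\Delta_{jj}|+|\Delta_{kk}|)f^*_{jk},
\]
where $e_{jk}$ accounts for the change of variances. The integral has the sign of $\Delta_{jk}$. By the Lipschitz property and \eqref{eq:A}, its modulus is at least a constant times
\[
\frac{|\Delta_{jk}|\bar f_{jk}}{1+t^2|\Delta_{jk}|}\gtrsim w_{jk}|\Delta_{jk}|\bar f_{jk}.
\]
The integrals thus contribute at least $\epsilon\cV/K$. By \eqref{eq:star} and \eqref{eq:diag},
\[
\sum_{\rm weak}t^2e_{jk}^2/\bar f_{jk}\lesssim t^4\sum_jv_j\Delta_{jj}^2\sum_k(\sigma'_{jk})^2\lesssim D .
\]
Hence $\sum_{\rm weak}|A_{jk}e_{jk}|\lesssim(\epsilon^2\cV D)^{1/2}$, and
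\begin{equation}\label{eq:mean}
\E'T'-\E T\ge\epsilon\cV/K-K(\epsilon^2\cV+D).
\end{equation}

\step{Step 5: Fluctuations.}
By \eqref{eq:reg} and \eqref{eq:A}, for small $\epsilon$ Lemma~\ref{lem:HW} applies to $A$ under $\Omega$ and to $-2A$ under $\Omega'$. We treat the first case, the second being identical. Put $G=A(X-v)$ and $\nu_j=v_j^{-1}t^{-2}\sum_kA_{jk}^2\bar f_{jk}$. By \eqref{eq:star}, $\nu_j\lesssim t^{-4}\|A\|^2\lesssim1$. The conditional mean $\mu_j=\E[G_j\mid X_j=1]$ satisfies
\[
\mu_j^2\le v_j^{-2}\Big(\sum_k|A_{jk}\sigma_{jk}|f^*_{jk}\Big)^2\le b^2v_j^{-2}\sum_kA_{jk}^2(f^*_{jk})^2\lesssim\nu_j .
\]
For a weak pair $J$, both entries of $\Sigma_{JJ}^{-1}\one$ are at least $1/(2b^2)$. Bounding $\log\phi_J$ by its tangent plane at $(t,t)$ therefore gives $\E X_jX_k\lesssim t^{-2}\bar f_{jk}$.

Write $Z=W+\xi$, where $W=(\Sigma-I)^{1/2}x$ and $x,\xi$ are independent standard normal vectors. Conditioning on $X_j=1$ multiplies the density of $x$ by the log-concave function $\Phi(W_j-t)$. It leaves $(\xi_k,U_k)_{k\ne j}$ independent of $x$, with an unchanged law. So \eqref{eq:holder} applies conditionally. Together with \eqref{eq:bern} and $|A_{jk}|\lesssim1$, it gives
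\[
\log\E[e^{\pm K(G_j-\mu_j)}\mid X_j=1]\lesssim\sum_kA_{jk}^2\,\E[X_jX_k]/v_j\lesssim\nu_j .
\]
It follows that $\E[\psi(KG_j)\mid X_j=1]\le\cosh(K\mu_j)e^{O(\nu_j)}-1\lesssim\nu_j$. By Lemma~\ref{lem:HW} and \eqref{eq:V},
\[
\log\E e^{T-\E T}\lesssim\sum_jv_j\nu_j+e^{-2t^2}\|A\|_F^2\lesssim\epsilon^2\cV .
\]
Inserting this bound, its primed version and \eqref{eq:mean} in \eqref{eq:master} gives $KD\ge(\epsilon/K-K\epsilon^2)\cV$. A small constant $\epsilon$ yields $\cV\lesssim D$. With \eqref{eq:diag}, \eqref{eq:strong} and \eqref{eq:V}, the theorem follows for $\rho=1$.

\step{Step 6: Missing entries.}
Let $O$ be the random set of recorded coordinates, and $D_O$ the divergence between the censored laws of $Z_O$. Then $e^{-D/2}=\E e^{-D_O/2}$. By the case $\rho=1$, we have $D_O/2\ge a\sum_{j,k\in O}\Delta_{jk}^2$ with $a=q^2t^4/K$. We enlarge $K$ so that $ab^2\le1$.

Choose $J$ with $\sum_{j\in J,k\notin J}\Delta_{jk}^2\ge\|\Delta\|_\off^2/4$; a uniformly random $J$ achieves this on average. For $0\le y\le1$ we have $\E e^{-y\one\{j\in O\}}\le e^{-\rho y/2}$. Apply this first to the indices in $J$, and then to those outside $J$:
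\[
e^{-D/2}\le\E\exp\Big(-a\sum_{j\in O\cap J,\;k\in O\setminus J}\Delta_{jk}^2\Big)\le\exp\big(-a\rho^2\|\Delta\|_\off^2/16\big).
\]
A single application, starting from $D_O\gtrsim qt^4\sum_{j\in O}\Delta_{jj}^2$, gives $D\gtrsim\kappa_1\sum_j\Delta_{jj}^2$. As $\kappa_1\ge\kappa_2$, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:H1}}]
We use the moment argument for tempered posteriors \cite{AR,BPY}. By Theorem~\ref{thm:info}, $\E R(\Omega)^\alpha\le\exp(-2\mu\|\Omega-\Omega_0\|_F^2)$ on $\cS$, with $\mu=\alpha(1-\alpha)n\kappa_2/K$. Jensen's inequality, applied to the posterior and then to $\E$, gives
\[
\mu\,\E\int\|\Omega-\Omega_0\|_F^2\,\dd\pi_{n,\alpha}\le\log\int_\cS e^{-\mu\|\Omega-\Omega_0\|_F^2}\dd\pi_0-\E\log\int_\cS R^\alpha\dd\pi_0 .
\]
Integrating over the diagonal entries bounds the first term by $p\log(K/\sqrt\mu)$.

Let $\Omega_1=(1-n^{-1/2})\Omega_0+n^{-1/2}\bar mI$. Let $\mathcal U$ be the set of matrices that differ from $\Omega_1$ by at most $(M-m)/(4\sqrt n)$ in each diagonal entry and by at most $\eta$ in each other entry. Then $\mathcal U\subset\cS$, and $n\cK(P_{\Omega_0},P_\Omega)\lesssim p$ on $\mathcal U$. By Lemma~\ref{lem:prior}, $\pi_0(\mathcal U)\ge(2\sqrt n)^{-p}N^{-Ks}$. Jensen's inequality on $\mathcal U$ gives
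\[
-\E\log\int_\cS R^\alpha\dd\pi_0\le Kp+p\log(2\sqrt n)+Ks\log N .
\]
The two bounds add up to at most $\frac p2\log(Kn/\mu)+Ks\log N$. Since $\kappa_2\ge\rho^2q^2$ and $\log\{1/(\rho q)\}\ge1$, the result follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:H2}}]
The event $\mathcal G=\{\sum_i|Z_i|^2\le5N/m\}$ has probability at least $1-e^{-N}$, by the chi-square tail bound. Its complement contributes at most $pM^2e^{-N}\lesssim1/n$ to either risk. On $\mathcal G$ we use the Lipschitz bound of Lemma~\ref{lem:lip}.

\step{Step 1: Separating the isolated vertices.}
Let $V_0$ be the set of endpoints of the true edges. For a symmetric $\Omega$, let $E(\Omega)=\{j<k:|\omega_{jk}|>\eta\}$, and let $V=V(\Omega)$ consist of $V_0$ and the endpoints of $E(\Omega)$. Obtain $\Omega^\circ$ from $\Omega$ by setting to zero the off-diagonal entries outside $V\times V$. Then $\|\Omega-\Omega^\circ\|_F\le p\eta$, and $\Omega\in\cS$ implies $\Omega^\circ\in\cS$. Both $\Omega^\circ$ and $\Omega_0$ are block diagonal, so
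\[
R(\Omega^\circ)=R_V(\Omega_{VV})\prod_{j\notin V}R_j(\omega_{jj}),
\]
where $R_V$ and $R_j$ are the likelihood ratios of the corresponding columns. Define the probability measure
\[
\tilde\pi(\dd\Omega)=\tilde z^{-1}R(\Omega^\circ)^\alpha\,\one\{\Omega^\circ\in\cS\}\,\pi_0(\dd\Omega).
\]

We claim that $\pi_{n,\alpha}\le K\tilde\pi$ on $\mathcal G$. By Lemma~\ref{lem:lip}, $R(\Omega)\asymp R(\Omega^\circ)$ on $\cS$, so it suffices to compare the normalizing constants. Put $\zeta=2p\eta/(M-m)$ and $\Omega^\flat=(1-\zeta)\Omega+\zeta\bar mI$. If $\Omega^\circ\in\cS$, then $\Omega^\flat\in\cS$ and $\|\Omega^\flat-\Omega^\circ\|\lesssim p\eta$, so $R(\Omega^\flat)\asymp R(\Omega^\circ)$. The map $\Omega\mapsto\Omega^\flat$ does not decrease the density of $\pi_0$, and its Jacobian is $(1-\zeta)^{p(p+1)/2}\gtrsim1$. A change of variables gives $\int_\cS R^\alpha\dd\pi_0\gtrsim\tilde z$, which proves the claim.

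\step{Step 2: The normalizing constant.}
Let $z_j$ be the average of $R_j^\alpha$ over $[m,M]$, for $j\notin V_0$. Consider the matrices whose off-diagonal entries, and whose diagonal entries in $V_0$, are within $\eta$ of those of $\Omega_0^\flat$; the other diagonal entries range over $[m,M]$. They satisfy $V=V_0$ and $\Omega^\circ\in\cS$, and on $\mathcal G$ they have $R_{V_0}\gtrsim1$. Since $|V_0|\le2s$, Lemmas~\ref{lem:lip} and \ref{lem:prior} give, on $\mathcal G$,
\begin{equation}\label{eq:den}
\tilde z\ge N^{-Ks}\prod_{j\notin V_0}z_j,\qquad z_j\ge N^{-2}.
\end{equation}

\step{Step 3: The block $V\times V$.}
Fix an edge set $E$ of size $k$. Split $\{E(\Omega)=E,\ \Omega^\circ\in\cS\}$ into cells by rounding, to precision $\eta$, the $k$ entries in $E$ and the at most $2k+2s$ diagonal entries in $V$. There are at most $N^{12k+8s}$ cells. In each cell $C$ choose a point $\Omega^C$, and put $d_C=\|(\Omega^C-\Omega_0)_{VV}\|_F$. Throughout $C$ we have $\|(\Omega-\Omega^C)_{VV}\|_F\le2p\eta$. Lemmas~\ref{lem:lip} and \ref{lem:prior}, \eqref{eq:den} and $|V\setminus V_0|\le2k$ give, on $\mathcal G$,
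\[
\tilde\pi(C)\le N^{Ks-33k}R_V(\Omega^C_{VV})^\alpha .
\]
Following Walker \cite{Wal}, we use $\tilde\pi(C)\le\tilde\pi(C)^{1/2}$. Theorem~\ref{thm:info}, applied to the coordinates in $V$, gives $\E R_V^{\alpha/2}\le(\E R_V^{1/2})^\alpha\le e^{-\mu d_C^2}$ with $\mu=\alpha n\kappa_2/K$. There are at most $N^{2k}$ edge sets of size $k$. Summing over the cells of all edge sets,
\[
\E\Big[\one_{\mathcal G}\sum_C\tilde\pi(C)e^{\mu d_C^2}\Big]\le N^{Ks}\sum_{k\ge0}N^{14k-33k/2}\le2N^{Ks}.
\]
Jensen's inequality then gives
\[
\E\Big[\one_{\mathcal G}\int\|(\Omega-\Omega_0)_{VV}\|_F^2\,\dd\tilde\pi\Big]\le K_\alpha\frac{s\log N}{n\kappa_2}.
\]
The other off-diagonal entries contribute at most $p^2\eta^2$. This proves the first assertion.

\step{Step 4: The remaining diagonal entries.}
Under $\tilde\pi$, given $V$, each $\omega_{jj}$ with $j\notin V$ has density proportional to $R_j^\alpha$ on $[m,M]$. It suffices to show that this univariate posterior has quadratic risk at most $K_\alpha/(n\kappa_1)$.

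Use the parameter $\vartheta=\sqrt{\omega_{jj}}$, with true value $\vartheta_0$. Its prior density is bounded above and below. Up to a constant, $\log R_j$ is a sum of terms $\log\vartheta-\vartheta^2y^2/2$ and $\log\Phi(\vartheta c_j)$, so it is concave, as observed in \cite{Ols}. Hence $\{\vartheta\in[\sqrt m,\sqrt M]:R_j\ge e^{-1}\}$ is an interval containing $\vartheta_0$. Call its length $\ell$. Outside it, concavity gives $R_j\le e^{-|\vartheta-\vartheta_0|/\ell}$. The posterior mean of $(\vartheta-\vartheta_0)^2$ is therefore at most $K_\alpha\ell^2$.

If $\ell>2y$, the interval contains one of the points $\vartheta_0\pm y$. Markov's inequality for $R_j^{1/2}$ and Theorem~\ref{thm:info} in dimension one give $\Pp(\ell>2y)\le2\sqrt e\exp(-n\kappa_1y^2/K)$. Thus $\E\ell^2\lesssim1/(n\kappa_1)$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:low}}]
Rescale so that $M=1$, and let $a>0$ be a small constant.

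\step{Step 1: Diagonal entries.}
Take diagonal $\Sigma$ with entries in $\{1,1+\epsilon\}$, where $\epsilon^2=a/(n\kappa_1)\le at^{-4}$. The Fisher information of one observed entry about its variance $u\in[1,1+t^{-2}]$ is
\[
\rho\Big\{\E\Big[\frac{(Z^2-u)^2}{4u^4}\one\{Z>t\}\Big]+\frac{\{\partial_u\Phi(t/\sqrt u)\}^2}{\Phi(t/\sqrt u)}\Big\}\lesssim\kappa_1,\qquad Z\sim\mathcal N(0,u).
\]
So the sample laws of two hypotheses differing in one entry are at squared Hellinger distance $O(a)$. Assouad's lemma \cite[Chapter 2]{Tsy} bounds the Frobenius risk below by $p\epsilon^2/K$.

\step{Step 2: A packing of graphs.}
Let $p_0=\lfloor p/2\rfloor$ and $d=\lceil4s/p_0\rceil$. Consider bipartite graphs with $p_0$ vertices on each side, $s$ edges and degrees at most $d$. If edges are added one at a time, at most $p_0/4$ vertices on each side are ever saturated, so at least $p_0^2/2$ choices are always available. Hence there are at least $\{p_0^2/(2s)\}^s$ such graphs. At most $2^s(2ep_0^2/s)^{s/2}$ of them share more than $s/2$ edges with a given one. As $p^2/s$ is large, greedy selection gives at least $(p^2/s)^{s/4}$ graphs, any two of which share at most $s/2$ edges.

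\step{Step 3: Off-diagonal entries.}
By \cite[Theorem 5.3]{MSS}, a bipartite graph with degrees at most $d$ has a signed adjacency matrix $B$ with $\|B\|\le2\sqrt d$. Choose one for each graph in the packing. Now put $\epsilon^2=a\log(p^2/s)/(n\kappa_2)$. The condition on $n$ gives $\epsilon\|B\|\lesssim\sqrt a\,t^{-2}$.

Let $\sigma^2=1+\min\{1,(b-1)/2\}t^{-2}$, and let $\Sigma$ be $\sigma^2$ times the correlation matrix of $(I+\epsilon B)^{-1}$. Then $\|\Sigma-\sigma^2I\|\lesssim\epsilon\|B\|$, so $I\preceq\Sigma\preceq bI$ for small $a$. Also $\|\Sigma\|_\off^2\lesssim s\epsilon^2$. The matrix $\Omega=\Sigma^{-1}$ has the same graph as $B$, and its nonzero off-diagonal entries have modulus of order $\epsilon$. These matrices therefore lie in $\cS(s)$, and any two are at squared off-diagonal distance $\gtrsim s\epsilon^2$. By Lemma~\ref{lem:KL},
\[
n\cK(P_\Omega,P_{\sigma^{-2}I})\lesssim n\kappa_2s\epsilon^2=as\log(p^2/s).
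\]
Fano's lemma \cite[Chapter 2]{Tsy} bounds the off-diagonal risk below by $s\epsilon^2/K$. With Step 1, both inequalities follow.

For the last statement it suffices, by data processing, to take all $c_j=-\infty$. The Fisher information in Step 1 is then $O(\rho)$. Averaging the Gaussian divergence over the recorded set gives $\cK(P_\Omega,P_{\sigma^{-2}I})\lesssim\rho^2\|\Sigma\|_\off^2$. So the same proof applies with $t=1$.
\end{proof}

\subsection{Auxiliary results}

The first lemma collects two known forms of transportation inequalities.

\begin{lemma}\label{lem:IC}
Let $F:\mathbb R^d\to\mathbb R$ be continuous and bounded below. Then
\[
\log\E e^{F(x)}\le\E\sup_u\{F(x+u)-|u|^2/2\}
\]
in each of the following cases.
\begin{itemize}
\item[(a)] The density of $x$ is $e^{-|x|^2/2}$ times a log-concave function, and $u$ ranges over $\mathbb R^d$.
\item[(b)] The coordinates of $x$ are independent and each lies in an interval of length one, $F$ is convex, and $u$ ranges over $[-1,1]^d$.
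\end{itemize}
In either case, if $F\ge0$ and $\sqrt F$ is $\frac12$-Lipschitz, then $\log\E e^{F(x)}\le2\E F(x)$.
\end{lemma}

\begin{proof}
Case (a) is the dual form of Talagrand's inequality proved in \cite{BL}. For (b), let $y$ have the law of $x$ tilted by $e^F$, and let $k$ be the Kullback--Leibler divergence of the law of $y$ from that of $x$. Then $\log\E e^{F(x)}=\E F(y)-k$. Marton's inequality \cite{Mar,Sam} provides a coupling with $\E\sum_j\Pp(x_j\ne y_j\mid y)^2\le2k$. So $u=y-\E[x\mid y]$ satisfies $\E|u|^2\le2k$, and $F(y)\le\E[F(x+u)\mid y]$ by convexity. The last statement follows from $F(x+u)\le2F(x)+|u|^2/2$.
\end{proof}

\subsubsection{Lemmas for censored data}

The next lemma combines Lemma~\ref{lem:IC} with the Harnack inequality of Wang \cite{Wan}. For Gaussian $x$, its consequence \eqref{eq:holder} is an improved H\"older inequality of the type proved in \cite{CDP}. We write $\E_W$ for expectation given $W$.

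\begin{lemma}\label{lem:cond}
Let $Z=W+\xi$ and $W=Qx$, where $\|Q\|^2\le b-1$, $x$ is as in Lemma~\ref{lem:IC}(a), and $\xi$ is standard normal. Let $U$ have independent coordinates, and let $x,\xi,U$ be independent. For bounded $F=F(Z,U)$,
\begin{equation}\label{eq:quench}
\log\E e^F\le b^{-1}\,\E\log\E_We^{bF}.
\end{equation}
In particular, for disjoint sets $J$ and bounded $F_J=F_J(Z_J,U_J)$,
\begin{equation}\label{eq:holder}
\log\E\exp\sum_JF_J\le b^{-1}\sum_J\log\E e^{bF_J}.
\end{equation}
Moreover, $\sum_J\cD_{1/2}(P_J,P'_J)\le b\,\cD_{1/2}(P_\Omega,P_{\Omega'})$ whenever $I\preceq\Sigma,\Sigma'\preceq bI$.
\end{lemma}

\begin{proof}
A shift of $\xi$ and H\"older's inequality give
\[
\E e^{F(w+y+\xi,U)}=\E\big[e^{F(w+\xi,U)}e^{\langle y,\xi\rangle-|y|^2/2}\big]\le\big(\E e^{bF(w+\xi,U)}\big)^{1/b}e^{|y|^2/\{2(b-1)\}}.
\]
Take $w=Qx$ and $y=Qu$, and apply Lemma~\ref{lem:IC}(a) to $x\mapsto\log\E_We^F$. This proves \eqref{eq:quench}. Conditional independence and Jensen's inequality give \eqref{eq:holder}.

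For the last claim, use \eqref{eq:test}, which holds for any statistic, with $T=\sum_JF_J$ and $F_J$ a truncation of $(2b)^{-1}\log(\dd P'_J/\dd P_J)$. Apply \eqref{eq:holder} under both laws, and remove the truncation by dominated convergence.
\end{proof}

Hanson--Wright inequalities for sparse vectors with independent coordinates appear in \cite{HWZ,Zho}. We need a version for dependent exceedances in which the norm of the matrix may be of order $t^2$.

\begin{lemma}\label{lem:HW}
Let $0<\gamma\le1/8$. There are $\epsilon_0,t_0,K>0$, depending only on $(b,\gamma)$, with the following property. Let $t\ge t_0$, let $Z\sim\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq bI$, and put $X_j=\one\{Z_j>t,\,U_j\le\theta_j\}$ with independent uniform $U_j$. Suppose that each $j$ has $\sigma_{jj}\le1.01$ or $\theta_j\le e^{-\gamma t^2}$. Let $A$ be symmetric with zero diagonal and $\|A\|\le\epsilon_0t^2$. Then $G=A(X-\E X)$ and $T=\frac12\langle X-\E X,G\rangle$ satisfy
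\[
\log\E e^{T-\E T}\le K\sum_j\E[X_j\psi(KG_j)]+Ke^{-2t^2}\|A\|_F^2 .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: Conditioning and decoupling.}
Write $Z=W+\xi$ with $W\sim\mathcal N(0,\Sigma-I)$. Given $W$, the $X_j$ are independent with means $r_j=\theta_j\Phi(W_j-t)$. Put $x=X-r$, so that
\[
T-\E_WT=\langle x,\E_WG\rangle+\tfrac12x^\top Ax .
\]
Let $H=\{j:\sigma_{jj}\le1.01,\ W_j>t/2\}$. Outside $H$ we have $r_j\le e^{-\gamma t^2}$. Write $x=x^0+x^1$, where $x^1$ is the part supported on $H$, and put $B=12bA$, with columns $B_j$.

Let $\tilde x$ be a conditionally independent copy of $x$. The decoupling inequality \cite[Theorem 6.1.1]{Ver} states that $\E_W\Psi(x^\top Ax)\le\E_W\Psi(4x^\top A\tilde x)$ for convex $\Psi$. Use \eqref{eq:quench}, separate the linear term by Cauchy--Schwarz, and decouple. Then apply H\"older's inequality to the three terms of
\[
x^\top A\tilde x=(x^0)^\top A\tilde x^0+x^\top A\tilde x^1+(x^1)^\top A\tilde x^0 .
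\]
In the last two, integrate out $x$ and $\tilde x^0$ respectively, using the bound $u^2/8$ in \eqref{eq:bern}. We obtain $\log\E e^{T-\E T}\le\E(\Lambda_1+\Lambda_2+\Lambda_3)$, with the nonnegative quantities
\[
\Lambda_1=\log\E_We^{2b\langle x,\E_WG\rangle},\qquad\Lambda_2=\log\E_We^{(x^0)^\top B\tilde x^0},\qquad\Lambda_3=\log\E_We^{|Bx^1|^2/8}.
\]
Given $W$, the variables $X_j$ and $G_j$ are independent. So \eqref{eq:bern} and Jensen's inequality give
\[
\Lambda_1\le2\sum_jr_j\psi(2b\,\E_WG_j)\le2\sum_j\E_W[X_j\psi(2bG_j)].
\]

\step{Step 2: Coordinates outside $H$.}
Put $\ell=\gamma t^2/2$. Let $\psi_\ell$ equal $\psi$ on $[-\ell,\ell]$, continued along its tangent lines outside. It is convex, $\psi_\ell\le\psi$, and $(\psi_\ell')^2\le2e^\ell\psi_\ell$. Define the convex functions
\[
F_1(y)=4\sum_{j\notin H}r_j\psi_\ell((By)_j),\qquad F_2(y)=\frac8\ell\sum_j\big(|(By)_j|-\ell/2\big)_+^2 .
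\]
We have $|u|\le(4/\ell)(|u|-\ell/2)^2$ for $|u|\ge\ell$. Integrating out $\tilde x^0$ with \eqref{eq:bern} and applying Cauchy--Schwarz therefore gives
\[
\Lambda_2\le\tfrac12\log\E_We^{F_1(x^0)}+\tfrac12\log\E_We^{F_2(x^0)}.
\]

For large $t$ we have $|\nabla F_1|^2\le8\|B\|^2e^{-\gamma t^2/2}F_1\le F_1$, so $\sqrt{F_1}$ is $\frac12$-Lipschitz. Also, $Bx^0$ is the conditional expectation of $Bx=12b(G-\E_WG)$ given $(W,x^0)$. Lemma~\ref{lem:IC}(b) and the convexity of $\psi$ give
\[
\log\E_We^{F_1(x^0)}\le8\sum_jr_j\E_W\psi((Bx^0)_j)\le8\sum_j\E_W[X_j\psi(24bG_j)].
\]

For $F_2$, fix $W$ and realize $X_j$, $j\notin H$, as $\one\{g_j>z_j\}$, where $g$ is standard normal and $1-\Phi(z_j)=r_j$. For large $t$ we have $z_j\ge\sqrt\gamma\,t$. Then $x^0=Q\,\E[g\mid x^0]$, where $Q$ is diagonal, vanishes on $H$, and elsewhere has entries
\[
r_j(1-r_j)/\Phi'(z_j)\le1/z_j\le1/(\sqrt\gamma\,t).
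\]
By Jensen's inequality, $\E_We^{F_2(x^0)}\le\E_We^{F_2(Qg)}$. The map $g\mapsto\sqrt{F_2(Qg)}$ has Lipschitz constant at most $48b\epsilon_0/\gamma$. Each $(BQg)_j$ is a centred normal variable with variance
\[
s_j^2\le|B_j|^2/(\gamma t^2)\le144b^2\epsilon_0^2t^2/\gamma .
\]
For small $\epsilon_0$, Lemma~\ref{lem:IC}(a) yields
\[
\log\E_We^{F_2(x^0)}\le2\E_WF_2(Qg)\le\frac{16}\ell\sum_js_j^2e^{-\ell^2/(8s_j^2)}\le Ke^{-2t^2}\|A\|_F^2 .
\]

\step{Step 3: Coordinates in $H$.}
Let $\varphi(y)=\sup_{|u|\le1}(uy-u^2/2)$. This function is $1$-Lipschitz and $0\le\varphi(y)\le y^2/2$. Lemma~\ref{lem:IC}(b) and the identity $|Bu|^2/4=\sup_z\{\langle z,Bu\rangle-|z|^2\}$ give
\[
\Lambda_3\le\sum_{j\in H}|B_j|^2+\Xi,\qquad
\Xi=\sup_{u\in[-1,1]^H}\Big\{\frac{|Bu|^2}4-\frac{|u|^2}2\Big\}=\sup_z\Big\{\sum_{j\in H}\varphi((Bz)_j)-|z|^2\Big\}.
\]
Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $t/4$, equals one above $t/2$, and has $|\chi'|\le1$. If $\sigma_{jj}\le1.01$, put $\chi_j=\chi(W_j)$ and $\dot\chi_j=\chi'(W_j)$; otherwise set both to zero. In the first case $\Pp(W_j>t/4)\le e^{-3t^2}$. Hence, for every $j$,
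\[
\one\{j\in H\}\le\chi_j,\qquad\E\chi_j\le e^{-3t^2},\qquad\E\dot\chi_j^2\le e^{-3t^2}.
\]
As $e^{-3t^2}\|B\|^2\le1$ for large $t$, it follows that $\Xi\le\Psi\big((\chi_j-\E\chi_j)_j\big)$, where
\[
\Psi(y)=\sup_z\Big\{\sum_jy_j\varphi((Bz)_j)-|z|^2/2\Big\}.
\]

The Maurey--Pisier inequality \cite{Pis} states that $\E\Psi(f(W)-\E f(W))\le\E\Psi(\frac\pi2\nabla f(W)\widetilde W)$ for convex $\Psi$, smooth Lipschitz $f$, and an independent copy $\widetilde W$ of a centred Gaussian vector $W$. Thus $\E\Xi\le\E\Psi\big((\frac\pi2\dot\chi_j\widetilde W_j)_j\big)$. Given $W$, compare the Gaussian processes
\[
z\mapsto\frac\pi2\sum_j\dot\chi_j\widetilde W_j\varphi((Bz)_j)-\frac{|z|^2}2,\qquad
z\mapsto2\sqrt b\sum_j\dot\chi_jg_j(Bz)_j-\frac{|z|^2}2,
\]
where $g$ is an independent standard normal vector. They have the same mean. The increments of the first have smaller variance, because $\|\Sigma-I\|\le b$ and $\varphi$ is $1$-Lipschitz. By the Sudakov--Fernique inequality for processes with equal means \cite{Vit}, the first has the smaller expected supremum. Computing the supremum of the second,
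\[
\E\Xi\le2b\,\E\Big|\sum_j\dot\chi_jg_jB_j\Big|^2\le2be^{-3t^2}\|B\|_F^2 .
\]
So $\E\Lambda_3\le Ke^{-3t^2}\|A\|_F^2$. Adding the three bounds proves the lemma.
\end{proof}

The next lemma shows that the factor $\kappa_2$ in Theorem~\ref{thm:info} cannot be improved.

\begin{lemma}\label{lem:KL}
Let all $c_j=t\ge1$. If $\Sigma\succeq I$ has constant diagonal $\sigma^2\le1+t^{-2}$, then
$\cK(P_\Omega,P_{\sigma^{-2}I})\lesssim\kappa_2\|\Sigma\|_\off^2$.
\end{lemma}

\begin{proof}
Averaging over the recorded set reduces the claim to $\rho=1$. Let $Y$ be the observed row, and let $\mathcal I$ denote mutual information. Since $P_{\sigma^{-2}I}$ is the product of the marginals of $P_\Omega$, the chain rule bounds the divergence by $\sum_j\mathcal I(Y_j;Y_{-j})$. Let $Q_z$ be the law of $Y_{-j}$ given $Z_j=z$, and let $(Z'_j,Y'_j)$ be an independent copy of $(Z_j,Y_j)$. By convexity, $\mathcal I(Y_j;Y_{-j})$ is at most the mean divergence between the conditional laws of $Y_{-j}$ at the values $Y_j$ and $Y'_j$. This divergence vanishes when both values are censored. Joint convexity then gives
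\begin{equation}\label{eq:MI}
\mathcal I(Y_j;Y_{-j})\le\E\big[\one\{\max(Z_j,Z'_j)>t\}\,\cK(Q_{Z_j},Q_{Z'_j})\big].
\end{equation}

Let $\cK_1(u,u')$ be the divergence between $\mathcal N(u,1)$ and $\mathcal N(u',1)$, both censored at $t$. We have
\[
\partial_{u'}^2\cK_1(u,u')=\Phi(u-t)+\Phi(t-u)\,(-\log\Phi)''(t-u').
\]
Both $\Phi(-y)$ and $(-\log\Phi)''(y)$ are at most one, and are $O((1+y)e^{-y^2/2})$ for $y\ge0$. Since $te^{-t^2/2}\asymp qt^2$, Taylor's formula at $u'=u$ gives
\[
\cK_1(u,u')\lesssim qt^2(u-u')^2e^{2t(|u|+|u'|)}.
\]

Given $Z_j=z$, the covariance of $Z_{-j}$ is still $\succeq I$. We can therefore write $Z_k=a_kz+W_k+\xi_k$, where $a_k=\sigma_{jk}/\sigma^2$, $\xi$ is standard normal, and $W$ is an independent centred Gaussian vector with $\E W_k^2\le t^{-2}$. Also $|a_k|\le t^{-2}$, because $\Sigma-I\succeq0$. Conditioning on $W$ and using convexity,
\[
\cK(Q_z,Q_{z'})\le\sum_{k\ne j}\E\,\cK_1(a_kz+W_k,a_kz'+W_k)\lesssim qt^2(z-z')^2e^{2(|z|+|z'|)/t}\sum_{k\ne j}\sigma_{jk}^2 .
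\]
Finally, $\sigma^2\le1+t^{-2}$ implies
\[
\E\big[\one\{Z_j>t\}(Z_j-Z'_j)^2e^{2(|Z_j|+|Z'_j|)/t}\big]\lesssim qt^2 .
\]
Insert these bounds in \eqref{eq:MI} and sum over $j$.
\end{proof}

\subsubsection{Lemmas for the likelihood and the prior}

\begin{lemma}\label{lem:lip}
If $\sum_i|Z_i|^2\le5N/m$, then $|\log L(\Omega)-\log L(\Omega')|\le KN\|\Omega-\Omega'\|$ for all $\Omega,\Omega'\in\cS$. The same bound holds for the likelihood of any subset of the columns, as a function of its own precision matrix.
\end{lemma}

\begin{proof}
Up to a constant factor, the likelihood of row $i$ is the integral of the $\mathcal N(0,\Omega^{-1})$ density over the set $C$ of latent vectors compatible with $\widetilde Y_i$. This set is closed and convex, and contains $Z_i$. The logarithmic derivative in a direction $A$ is $\frac12\operatorname{tr}(\Omega^{-1}A)-\frac12\E_C[z^\top Az]$, where $\E_C$ refers to the normalized restriction of the density to $C$. Its modulus is at most $\|A\|(p/m+\E_C|z|^2)$.

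Let $z^*$ minimize $z^\top\Omega z$ on $C$, so that $|z^*|^2\le b|Z_i|^2$. The function $z^\top\Omega z-m|z-z^*|^2$ is nondecreasing along rays from $z^*$ within $C$. Comparing with $\mathcal N(z^*,I/m)$ in polar coordinates on the affine hull of $C$ gives $\E_C|z-z^*|^2\le p/m$. So $\E_C|z|^2\lesssim p+|Z_i|^2$. Sum over $i$ and integrate along the segment from $\Omega$ to $\Omega'$.
\end{proof}

\begin{lemma}\label{lem:prior}
Under (H1) or (H2), every $\Omega_1\in\cS(s)$ satisfies
\[
\pi_0\Big(\max_{j<k}|\omega_{jk}-\omega_{1,jk}|\le\eta\Big)\ge N^{-Ks}.
\]
Under (H2), every edge set $E$ satisfies $\pi_0(|\omega_{jk}|>\eta\text{ for all }(j,k)\in E)\le N^{-37|E|}$.
\end{lemma}

\begin{proof}
Given $\tau$, the entries are independent, and the Cauchy tail bound gives $\pi_0(|\omega_{jk}|>\eta\mid\tau)\le\tau/\eta$. This proves the second claim.

For the first, the event $N^{-40}/2\le\tau\le N^{-40}$ has probability $\gtrsim N^{-40}$ under either prior. Given such a $\tau$, the constraints at the zero entries of $\Omega_1$ all hold with probability at least $1-p^2N^{-37}\ge1/2$. At a nonzero entry, the event $1\le\lambda_{jk}\tau\le2$ has probability $\gtrsim\tau$. On that event the constraint holds with probability $\gtrsim\eta$, since $|\omega_{1,jk}|\le M$. Multiplying these bounds gives the result.
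\end{proof}

\end{document}
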